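# The Small-Bandwidth Limit of Local Functional Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local covariance operator of a random function at a point $x_0$ is, entry by entry, close to a multiple of the identity. Its eigenvectors are decided by an unbounded second order term. We find their limits as the bandwidth vanishes, at every $x_0$, for a class of laws which contains all nondegenerate centered Gaussian measures and allows non-Gaussian, dependent coordinates. If $x_0$ lies in the reproducing kernel Hilbert space, the limits diagonalize the formal Hessian of the density, as in finite dimension. At every other point, hence almost everywhere, the first component tends weakly to zero and the remaining ones diagonalize the Hessian of the *logarithm* of the density. We also give a necessary and sufficient condition on the bandwidth for the empirical components to be consistent. At the critical bandwidth the limit operator is perturbed by an infinite Gaussian orthogonal matrix. Below it, every empirical component tends weakly to zero.

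## 1 Introduction

### 1.1 The general framework

Functional principal component analysis (PCA) summarizes a sample of curves by the leading eigenvectors of its covariance operator; see Dauxois, Pousse and Romain (1982). Mas (2007) proposed to perform it around a single curve $x_0$, using only the observations within a distance $h$ of $x_0$. For independent coordinates he expanded each entry of the resulting local covariance operator as $v\delta_{ij}+w\mathcal R_{ij}$, with $w=o(v)$. He noticed that $\mathcal R$ is unbounded even for Gaussian data, and he gave a norm bound of order $v$.

We ask **what the local principal components converge to as $h\to0$, and how many curves are needed to see them**. A norm bound of order $v$ cannot answer this, since the spectral gaps turn out to be of order $w$.

For a density $f$ on $\mathbb R^d$, Taylor's formula shows that the relevant matrix is
$$\nabla^2f/f=\nabla^2\log f+\nabla\log f\otimes\nabla\log f ,$$
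and $\mathcal R$ is its formal analogue. We prove that the analogy is correct on a set of centers of probability zero. Everywhere else the rank one term uses up the first component and then disappears from the limit. For Gaussian data, the $(k+1)$-th local component at a typical curve converges to the $k$-th global one.

In finite dimension, small-bandwidth PCA was studied by Einbeck and Zayed (2014) and, on submanifolds, by Álvarez-Vizoso, Kirby and Peterson (2018). Strähl, Ziegel and Dümbgen (2018) use local moments to estimate derivatives of a density. A Gaussian vector restricted to a ball centered at its mean keeps its eigenvectors; see Palombi, Toti and Filippini (2012).

For functional data, local second moments have mainly served in regression. Berlinet, Elamine and Mas (2011) use the full operator, under a condition on $x_0$ which excludes almost every Gaussian path. Ferraty and Nagy (2022) and Jirak, Kneip, Meister and Pahl (2025) use finite-dimensional projections. To our knowledge the limit of the eigenvectors at a general center has not been determined in infinite dimension, even for Gaussian laws.

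Gaussian matrices are known to govern sample eigenvectors when finitely many eigenvalues merge. We refer to Anderson (1963), Paindaveine, Remy and Verdebout (2020) and, in unrestricted ambient dimension, Dinh, Le and Ho (2026). In local PCA infinitely many eigenvalues merge at the same rate, so no leading block of bounded size can be split off.

### 1.2 The Hilbert setting

Let $H$ be a real Hilbert space with orthonormal basis $(e_i)_{i\ge1}$. We write $a_i=\langle a,e_i\rangle$, $x_i=\langle x_0,e_i\rangle$ and $(a\otimes c)(z)=\langle a,z\rangle c$. A vector is *finite* if it has finitely many nonzero coordinates. The projector on the first $d$ coordinates is $P=P_d$, and $Q=Q_d=I-P_d$. The operator norm is $\|\cdot\|_\infty$, and $\|\cdot\|_2$ is the norm of the Hilbert–Schmidt class $\mathcal L_2$.

Fix numbers $\lambda_i>0$ with $\sum\lambda_i<\infty$. No rate of decay is assumed. Put $\Lambda=\operatorname{diag}(\lambda_i)$ and
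$$\mathcal H=\Big\{a\in H:\ \|a\|_{\mathcal H}^2=\sum a_i^2/\lambda_i<\infty\Big\}.$$

We call a symmetric bilinear form $q$ on $\mathcal H$ *admissible* if $q(a,a)+C\|a\|^2\asymp\|a\|^2_{\mathcal H}$ for some $C$. Such a form defines a self-adjoint operator on $H$, bounded below and with compact resolvent, and the finite vectors are a form core (Kato (1976), Chapter VI). If $G$ is compact and self-adjoint, adding $\langle G\Lambda^{-1/2}a,\Lambda^{-1/2}a\rangle$ preserves admissibility, because $\|G-P_dGP_d\|_\infty\to0$.

## 2 Local covariance operators and their principal components

Let $X,X_1,\dots,X_n$ be independent with law $\mu$ on $H$, and let $Y=X-x_0$. Let $K\ge0$ be a bounded kernel vanishing on $[1,\infty)$. The operators of Mas (2007) are
$$\Gamma_K=\mathbb E\Big[K\Big(\frac{\|Y\|}h\Big)Y\otimes Y\Big],\qquad 
\Gamma_{K,n}=\frac1n\sum_{l=1}^nK\Big(\frac{\|X_l-x_0\|}h\Big)(X_l-x_0)\otimes(X_l-x_0).$$

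**Definition 1.** The *local principal components* are orthonormal eigenvectors $u_1,u_2,\dots$ of $\Gamma_K$ for its eigenvalues $\ell_1\ge\ell_2\ge\cdots$. Their empirical versions $\hat u_k,\hat\ell_k$ are obtained from $\Gamma_{K,n}$. We set $\hat u_k=0$ if $\hat\ell_k=0$. If a positive empirical eigenvalue is multiple, a basis of its eigenspace is drawn uniformly.

Put $K_1(s)=\int_s^\infty rK(r)\,dr$ and $K_2(s)=\int_s^\infty rK_1(r)\,dr$. We center and scale the eigenvalues with
$$v=h^2\,\mathbb EK_1(\|Y\|/h),\qquad w=h^4\,\mathbb EK_2(\|Y\|/h).$$
These are exact substitutes for the two coefficients of Mas (2007). Let $w^*$ be defined like $w$, with $K^2$ in place of $K$. The noise level will be
$$\sigma_n^2=\frac{w^*}{nw^2}.$$
For the uniform kernel, $\sigma_n^2=1/(nw)$.

## 3 Intermezzo about small balls and an infinite random matrix

The small ball probability enters through
$$F=F(h)=\mathbb P(\|Y\|<h),\qquad t=t(h)=\frac1{F(h)}\int_0^hsF(s)\,ds\le\frac{h^2}2 .$$
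If $F$ belongs to de Haan's class $\Gamma$ with auxiliary function $\rho$, as Mas (2007) assumes, then $t\sim h\rho(h)$. We shall not need this assumption.

Let $W=(W_{ij})_{i,j\ge1}$ be symmetric, with independent entries $W_{ij}\sim N(0,1+\delta_{ij})$ for $i\le j$. This is the infinite Gaussian orthogonal ensemble, without normalization. None of its rows is square summable. However $\sum\lambda_i\lambda_jW_{ij}^2<\infty$ almost surely, so $\Lambda^{1/2}W\Lambda^{1/2}\in\mathcal L_2$ and $W$ is a form on $\mathcal H$.

**Proposition 1.** *Let $q$ be admissible and $\sigma>0$. Almost surely $q+\sigma W$ is admissible and has simple eigenvalues. A given unit vector is almost surely not one of its eigenvectors.*

The proof is given at the end of the last section.

## 4 Main results

### 4.1 Limit of the local principal components

Let $L\ge1$ be a constant.

**Assumption $\mathbf A_1$:** *We have $\mu=e^{-V}\mu_0$. Under $\mu_0$ the coordinates are independent with densities $e^{-\phi_i}$, where $\phi_i$ is even, of class $C^2$, and $1\le\lambda_i\phi_i''\le L$. On some ball around $x_0$, the function $V$ is Fréchet differentiable, $\nabla V$ is $L$-Lipschitz, and the partial derivatives $\partial_i\partial_jV$ exist and are continuous.*

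Up to an equivalent norm, $\mathcal H$ is the reproducing kernel Hilbert space of $\mu_0$.

**Assumption $\mathbf A_2$:** *On $[0,1)$ the function $s\mapsto K(\sqrt s)$ is continuous and log-concave, and $K(s)\asymp(1-s^2)^p$ for some $p\ge0$.*

The uniform, truncated Gaussian, Epanechnikov, biweight and triweight kernels satisfy $\mathbf A_2$.

For $z$ near $x_0$, the matrix $(\partial_i\partial_jV(z))$ defines an operator $V''(z)$ of norm at most $L$. The formal gradient of the log-density and the negative of its formal Hessian are
$$\tau_i(z)=-\phi_i'(z_i)-\partial_iV(z),\qquad b_z(a,a)=\sum\phi_i''(z_i)a_i^2+\langle V''(z)a,a\rangle .$$
Write $\tau_i=\tau_i(x_0)$, $b=b_{x_0}$ and $\tau\cdot a=\sum\tau_ia_i$. The form $b$ is admissible. Since $|\phi_i'(x_i)|\asymp|x_i|/\lambda_i$,
$$\sum\lambda_i\tau_i^2<\infty\iff x_0\in\mathcal H. \tag{1}$$
We may therefore define an admissible form $q_0$ and an integer $\kappa$ by
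$$\begin{cases}q_0(a,a)=b(a,a)-(\tau\cdot a)^2,\quad \kappa=0,&\text{if }x_0\in\mathcal H,\\ q_0(a,a)=b(a,a),\quad\kappa=1,&\text{if }x_0\notin\mathcal H.\end{cases}$$
Let $\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues of $q_0$, with orthonormal eigenvectors $\psi_k$.

**Theorem 1.** *Assume $\mathbf A_1$ and $\mathbf A_2$, and let $h\to0$.*

*(i) For every $k\ge1$,*
$$\ell_{k+\kappa}=v-w\,(\alpha_k+o(1)).$$

*(ii) Every sequence of bandwidths has a subsequence along which the vectors $u_{k+\kappa}$, $k\ge1$, converge in norm to an orthonormal eigenbasis of $q_0$ with eigenvalues $\alpha_k$. In particular, $u_{k+\kappa}\to\psi_k$ up to sign whenever $\alpha_k$ is simple.*

*(iii) If $x_0\notin\mathcal H$, then $u_1\to0$ weakly and $(\ell_1-v)/w\to+\infty$.*

**Remark 1.** The case $\kappa=1$ is the typical one. Under $\mu_0$ the variables $\langle X,e_i\rangle/\sqrt{\lambda_i}$ are independent, with densities bounded by $\sqrt{L/2\pi}$. By the Borel–Cantelli lemma they almost surely do not tend to zero. Hence $\mu(\mathcal H)=\mu_0(\mathcal H)=0$.

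**Remark 2.** At every $x_0$, the entries of $(\Gamma_K-vI)/w$ converge to $\tau_i\tau_j-b(e_i,e_j)$ (Lemma 2). For $V=0$ this is the matrix $\mathcal R$. Thus, outside $\mathcal H$, the entrywise limit and the spectral limit differ. The loss of a rank one term which is too singular is a known phenomenon in the theory of point interactions; see Kiselev and Simon (1995).

**Example 1 (Gauss).** Let $X\sim N(0,\Lambda)$ with $\lambda_1>\lambda_2>\cdots$. At every $x_0\notin\mathcal H$,
$$u_{k+1}\to\pm e_k,\qquad w/(v-\ell_{k+1})\to\lambda_k .$$
Local PCA then returns the global PCA, shifted by one rank, and retains nothing of $x_0$. If $x_0\in\mathcal H$ and $\|x_0\|_{\mathcal H}\ne1$, inverting $q_0$ shows that the limits are the eigenvectors of
$$\Lambda+\frac{x_0\otimes x_0}{1-\|x_0\|_{\mathcal H}^2}.$$

**Example 2 (Diffusion bridges).** Let $\mu_0$ be the law of the Brownian bridge in $L^2[0,1]$. Take $V(z)=\int_0^1U(z(s))\,ds+\text{const}$, where $U\in C^2$ is bounded below and $U''$ is bounded. By Girsanov's formula, a bridge with drift $m$ corresponds to $U=(m^2+m')/2$. At every $x_0\notin H_0^1$, the component $u_{k+1}$ converges up to sign to the $k$-th Dirichlet eigenfunction of the Schrödinger operator
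$$-\frac{d^2}{ds^2}+U''(x_0(s)).$$
Here the limit does depend on the center.

### 4.2 Convergence of the empirical components

**Theorem 2.** *Assume $\mathbf A_1$ and $\mathbf A_2$, and let $h=h_n\to0$. Then $\sigma_n^{-2}\asymp nFt^2$, and the following hold for fixed $k\geq 1$.*

*(i) If $\sigma_n\to0$, then $(v-\hat\ell_{k+\kappa})/w\to\alpha_k$ in probability. If moreover $\alpha_k$ is simple,*
$$\|\hat u_{k+\kappa}\otimes\hat u_{k+\kappa}-u_{k+\kappa}\otimes u_{k+\kappa}\|_\infty=O_{\mathbb P}(\sigma_n).$$

*(ii) If $\sigma_n\to\sigma\in(0,\infty)$, let $(\alpha_k^\sigma,\psi_k^\sigma)$ be the eigenelements of $q_0+\sigma W$, and let $g\sim N(0,1)$ be independent of $W$. Then, in distribution in $\mathbb R\times\mathcal L_2$ and jointly in $k$,*
$$\Big(\frac{v-\hat\ell_{k+\kappa}}w,\ \hat u_{k+\kappa}\otimes\hat u_{k+\kappa}\Big)\longrightarrow\big(\alpha_k^\sigma+\sigma g,\ \psi_k^\sigma\otimes\psi_k^\sigma\big).$$

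*(iii) If $\sigma_n\to\infty$, then $\mathbb E\langle\hat u_k,a\rangle^2\to0$ for every $a\in H$.*

**Corollary 1.** *If $\alpha_k$ is simple, then $\hat u_{k+\kappa}\to\psi_k$ in probability, up to sign, if and only if*
$$nF(h_n)\,t(h_n)^2\to\infty .$$

In the class $\Gamma$ the condition reads $nF(h)h^2\rho^2(h)\to\infty$. For the Brownian bridge at $x_0=0$ we have $F(h)\sim Ce^{-1/(8h^2)}$ (Anderson and Darling (1952)), and it becomes $nh^8e^{-1/(8h^2)}\to\infty$.

**Remark 3.** Take the uniform kernel. Mas (2007) bounds $\mathbb E\|\Gamma_{K,n}-\Gamma_K\|_\infty^2$ by $O(h^4F/n)$, and his Corollary 1 states the same order for the eigenprojectors. The constant in the latter bound must depend on $h$, since otherwise every bandwidth would be consistent. Even with the gaps of Theorem 1 in hand, the norm bound gives consistency only when $nFt^2(t/h^2)^2\to\infty$. This is stronger than the exact condition, because $t/h^2\sim\rho(h)/h\to0$ in the class $\Gamma$.

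### 4.3 Conclusion and perspectives

At a typical curve, local PCA estimates the curvature of the log-density, provided that its first component is discarded. To do so it needs many more than $t^{-2}$ observations in the ball.

Some lower bound on the curvature is necessary. Suppose that $V=0$, that the $\phi_i$ are merely $C^2$, and that $\inf_i\phi_i''(x_i)=-\infty$. Lemma 2 still holds, and the min–max principle gives $(\ell_k-v)/w\to\infty$ for every $k$. We have not described the components in that case. Nor have we treated kernels outside $\mathbf A_2$, some of which are allowed by Mas (2007).

## 5 Mathematical derivations

Throughout, $h$ is small, and $c,C$ are positive constants which do not depend on $h$ or $n$. Functions of $y\in H$ are evaluated at $Y$ inside expectations. "The ball" is $\{\|y\|<h\}$. It has positive probability, since $\mu_0$ has full support, and $F\to0$. Put
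$$D(y)=\tfrac12(h^2-\|y\|^2)_+,\qquad T=\Lambda+tI,$$
so that $\mathbb ED=Ft$.

The theorems are unaffected if $K$ is multiplied by a constant depending on $h$. We multiply it by $(h^2/t)^p$. The weights
$$\omega_0(y)=K(\|y\|/h),\qquad\omega_j(y)=h^{2j}K_j(\|y\|/h)\quad(j=1,2)$$
then satisfy $v=\mathbb E\omega_1$, $w=\mathbb E\omega_2$ and, on the ball,
$$\omega_j\asymp t^{-p}D^{p+j},\qquad\nabla\omega_{j+1}(y)=-\omega_j(y)\,y .$$

### 5.1 Preliminary material

We use two classical results.

- **Borell (1974).** Under a log-concave probability, the $L^r$ norm of a continuous seminorm is at most $C_r$ times its $L^2$ norm, with $C_r$ universal.
- **Brascamp and Lieb (1976), Theorem 4.1.** Under a density $e^{-\Phi}$ on an open convex subset of $\mathbb R^m$, with $\Phi\in C^2$ and $\Phi''>0$, Lipschitz functions satisfy $\operatorname{Var}f\le\mathbb E\langle(\Phi'')^{-1}\nabla f,\nabla f\rangle$.

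**Lemma 1.** *For each $r\ge0$ we have $\mathbb E[D^r1_{D>0}]\asymp Ft^r$. In particular*
$$\mathbb E\omega_0\asymp F,\quad v\asymp Ft,\quad w\asymp w^*\asymp Ft^2,\quad\sigma_n^{-2}\asymp nFt^2 .$$
*For $j\ge1$ and continuous seminorms $N_1,\dots,N_m$,*
$$\mathbb E[\omega_0^jN_1\cdots N_m]\le C_{j,m}F\prod_{l=1}^m\big(F^{-1}\mathbb E[\omega_0N_l^2]\big)^{1/2}. \tag{2}$$

*Proof.* On the ball, $e^{-V(x_0+y)}$ is constant up to a factor 2, so we may take $V=0$. The law of $Y$ conditioned on the ball is then log-concave. Since $D$ is concave there, its conditional survival function is log-concave. This function equals 1 at 0 and is at most $1/2$ at $2t$. It is therefore at most $2^{-s/(2t)}$ for $s\ge2t$, which gives the upper bound on the moments. The Paley–Zygmund inequality gives the lower bound.

The probability obtained by weighting with $D^p1_{D>0}$ is also log-concave, and every moment of $\omega_0$ is bounded under it. Hölder's inequality and Borell's result give (2). ∎

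Integration by parts in the $i$-th coordinate gives, for $f$ Lipschitz on the ball and $j=0,1$,
$$\mathbb E[\omega_jY_if]=\mathbb E\big[\omega_{j+1}\big(\partial_if+\tau_i(X)f\big)\big]. \tag{3}$$
The same identity holds for the weights $\omega_j^*$ built from $K^2$, and for the weights $1_{D>0},D,D^2/2$. For $f=1$ it is the shadow kernel identity of mean shift (Cheng (1995)).

Define a vector $\beta\in H$ and a bounded operator $B$ by
$$\beta=\mathbb E[\omega_1Y]/w,\qquad (vI-\Gamma_K)/w=B-\beta\otimes\beta. \tag{4}$$
Let $\nu$ be the probability obtained by weighting $\mu$ with $\omega_2/w$.

**Lemma 2.** *We have $\beta_i=\mathbb E_\nu\tau_i(X)$ and, for finite $a$,*
$$\langle Ba,a\rangle=\mathbb E_\nu b_X(a,a)-\operatorname{Var}_\nu(\tau(X)\cdot a).$$
*Consequently $\beta_i\to\tau_i$ and $\langle Ba,a\rangle\to b(a,a)$ as $h\to0$.*

*Proof.* The first identity is (3) with $f=1$. Applying (3) twice,
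$$\mathbb E[\omega_0Y_iY_j]=v\delta_{ij}+\mathbb E[\omega_1Y_j\tau_i(X)]=v\delta_{ij}+w\,\mathbb E_\nu[\tau_i(X)\tau_j(X)-b_X(e_i,e_j)].$$
This proves the second identity. The limits follow from continuity at $x_0$. ∎

Let $b_z^{(m)}$ be the matrix of $b_z$ on $P_mH$, and let $\nabla_m$ be the gradient in the first $m$ coordinates.

**Lemma 3.** *Let $\nu'$ be the probability obtained by weighting $\mu$ with $\omega=\omega_2$ or with $\omega=D$. For $f$ Lipschitz on the ball,*
$$\operatorname{Var}_{\nu'}f\le\liminf_{m\to\infty}\mathbb E_{\nu'}\big\langle(b_X^{(m)}+I/D)^{-1}\nabla_mf,\nabla_mf\big\rangle .$$

*Proof.* We first check that $\nabla^2(-\log\omega)\ge I/D$. For $\omega=D$ the Hessian is $I/D+y\otimes y/D^2$. For $\omega=\omega_2$ it is
$$\frac{\omega_1}{\omega_2}I+\frac{\omega_1^2-\omega_0\omega_2}{\omega_2^2}\,y\otimes y .$$
As functions of $\|y\|^2/2$, the weights $\omega_1$ and $\omega_2$ are successive tail integrals of a log-concave function. Hence $\omega_2$ is log-concave in this variable, that is, $\omega_1^2\ge\omega_0\omega_2$. Also $\omega_2\le D\omega_1$, since $\omega_1$ decreases.

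Given $Q_mX$, the potential of $P_mX$ thus has Hessian at least $b_X^{(m)}+I/D\ge(2h^{-2}-L)I>0$. The Brascamp–Lieb inequality bounds $\mathbb E_{\nu'}\operatorname{Var}_{\nu'}(f\mid Q_mX)$ by the expectation in the statement. The tail $\sigma$-field is trivial under $\mu_0$, hence under $\nu'\ll\mu_0$. By reverse martingale convergence, these mean conditional variances tend to $\operatorname{Var}_{\nu'}f$. ∎

### 5.2 Proof of the results on the local covariance operator

The next lemma controls all the high coordinates at once. It supplies the compactness that an entrywise expansion lacks.

**Lemma 4.** *There is $c_0>0$ with the following property. For $\varepsilon>0$, $d\ge d(\varepsilon)$, $h\le h(\varepsilon,d)$ and all $a\in H$,*
$$\langle Ba,a\rangle\ge b(Pa,Pa)-\varepsilon\|Pa\|^2+c_0\|T^{-1/2}Qa\|^2. \tag{5}$$
*In particular $B\ge c_0T^{-1}-CI$.*

*Proof.* By continuity we may take $a$ finite. For large $m$ we have $\nabla_m(\tau(z)\cdot a)=-b_z^{(m)}a$. A symmetric matrix $M>-I/D$ satisfies
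$$\langle Ma,a\rangle-\langle(M+I/D)^{-1}Ma,Ma\rangle=\min_z\{\langle Mz,z\rangle+\|a-z\|^2/D\}=\langle M(I+DM)^{-1}a,a\rangle .$$
Lemmas 2 and 3 therefore give
$$\langle Ba,a\rangle\ge\mathbb E_\nu\inf_{z\text{ finite}}\{b_X(z,z)+\|a-z\|^2/D\}. \tag{6}$$

Choose $d$ so large that $L+4L^2/\varepsilon\le1/(2\lambda_i)$ for all $i>d$. Then
$$\begin{aligned}b_X(z,z)&\ge b_X(Pz,Pz)-2L\|Pz\|\|Qz\|-L\|Qz\|^2+\|Qz\|_{\mathcal H}^2\\&\ge b(Pz,Pz)-\tfrac\varepsilon2\|Pz\|^2+\tfrac12\|Qz\|^2_{\mathcal H},\end{aligned}$$
provided that $h$ is so small that $\|b_X^{(d)}-b^{(d)}\|_\infty\le\varepsilon/4$ on the ball.

With this lower bound, the infimum in (6) splits into two parts. Since $D\le h^2/2$, the part in $PH$ is at least $b(Pa,Pa)-\varepsilon\|Pa\|^2$ for small $h$. The part in $QH$ equals $\sum_{i>d}a_i^2/(2\lambda_i+D)$. By Lemma 1, $\mathbb E_\nu D\le Ct$, and Jensen's inequality gives (5). The last assertion follows by fixing $\varepsilon$ and $d$. ∎

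**Lemma 5.** *If $x_0\in\mathcal H$, then $T^{1/2}\beta\to\Lambda^{1/2}\tau$ in $H$.*

*Proof.* Constants in this proof do not depend on $i$. Put $r_i=1+|x_i|/\lambda_i$, so that $\sum\lambda_ir_i^2<\infty$. On the ball,
$$1+Y_i\tau_i(X)\le1-Y_i^2/\lambda_i+Cr_i|Y_i|\le C-Y_i^2/(2\lambda_i).$$
Use (3) with $f=y_i$. For $j=1$ we get $\mathbb E[\omega_1Y_i^2]\le Cw$. For $j=0$ the left side of (3) is nonnegative, so $\mathbb E[\omega_1Y_i^2]\le C\lambda_iv$. Together,
$$\mathbb E[\omega_1Y_i^2]\le Cw\min(1,\lambda_i/t).$$

We now reflect the $i$-th coordinate; the same measure of asymmetry appears in the assumptions of Berlinet, Elamine and Mas (2011). Since $\phi_i$ is even,
$$s\mapsto\phi_i(x_i+s)-\phi_i(x_i-s)\ \text{ vanishes at }0\text{ and is }(2L|x_i|/\lambda_i)\text{-Lipschitz}. \tag{7}$$
On the ball, let $e^{\Delta_i}$ be the density of the law of $Y$ with respect to its image under $y_i\mapsto-y_i$. By (7) and the local boundedness of $\nabla V$, we have $|\Delta_i(y)|\le Cr_i|y_i|$. Averaging over the reflection gives
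$$w|\beta_i|=\big|\mathbb E[\omega_1Y_i\tanh(\Delta_i/2)]\big|\le Cr_iw\min(1,\lambda_i/t).$$
Hence $(\lambda_i+t)\beta_i^2\le C\lambda_ir_i^2$. Lemma 2 and dominated convergence finish the proof. ∎

We prove Theorem 1 in a perturbed form, which will also cover the sampling error. Put
$$\mathcal N(a)=\|T^{-1/2}a\|+|\langle\beta,a\rangle| .$$

**Proposition 2.** *Let $h_n\to0$. Let $G_n\to G$ in $\mathcal L_2$ be self-adjoint, and let $\zeta_n\to0$ in $H$ and $\eta_n\to0$ in $\mathbb R$. Put*
$$Z_n=T^{-1/2}G_nT^{-1/2}+\beta\otimes\zeta_n+\zeta_n\otimes\beta+\eta_n\,\beta\otimes\beta, \tag{8}$$
*and suppose that $\Gamma_K+wZ_n$ is positive and compact. Then the conclusions of Theorem 1 hold for this operator, with $q_0$ replaced by*
$$q(a,a)=q_0(a,a)-\langle G\Lambda^{-1/2}a,\Lambda^{-1/2}a\rangle .$$
*Moreover $A_n=B-\beta\otimes\beta-Z_n$ satisfies, for large $n$ and all $a\in H$,*
$$\mathcal N(a)\le C(\|a\|+\|A_na\|). \tag{9}$$

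*Proof.* Here $\alpha_k$ denotes the eigenvalues of $q$. The operator $A_n$ is a multiple of $I$ minus a positive compact operator. Its min–max values $m_{1,n}\le m_{2,n}\le\cdots$ are therefore eigenvalues. Let $u_{k,n}$ be orthonormal eigenvectors for them.

Set
$$\gamma_n=(1+\eta_n)^{1/2}\beta+(1+\eta_n)^{-1/2}\zeta_n,\qquad S_n=A_n+\kappa\,\gamma_n\otimes\gamma_n .$$
The coordinates of $\gamma_n$ tend to those of $\tau$. Expanding, and using Lemma 5 when $\kappa=0$, we find
$$S_n=B-T^{-1/2}G_n'T^{-1/2},\qquad G_n'\to G'=G+(1-\kappa)\,\Lambda^{1/2}\tau\otimes\Lambda^{1/2}\tau\quad\text{in }\mathcal L_2 .$$
By Lemma 2,
$$\langle S_na,a\rangle\to q(a,a)\quad\text{for finite }a. \tag{10}$$

*Step 1: compactness.* For a suitable $d$ and all large $n$, we have $\|G_n'-PG_n'P\|_\infty\le c_0/2$. Lemma 4 then gives
$$S_n\ge\tfrac{c_0}2T^{-1}-CI. \tag{11}$$
Suppose that $\|a_n\|$ and $\langle S_na_n,a_n\rangle$ are bounded. By (11), a subsequence of $T^{-1/2}a_n$ has a weak limit $z$. Since $T^{1/2}$ tends in norm to the compact operator $\Lambda^{1/2}$, this subsequence of $a_n$ tends in norm to $a=\Lambda^{1/2}z\in\mathcal H$.

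The term in $G_n'$ converges to $\langle G'z,z\rangle$, because $G'$ is compact. In (5), let $n\to\infty$, then $d\to\infty$, then $\varepsilon\to0$. Along the subsequence we obtain
$$q(a,a)\le\liminf\langle S_na_n,a_n\rangle. \tag{12}$$

*Step 2: upper bound.* We show that $\limsup m_{k+\kappa,n}\le\alpha_k$. Given $\alpha>\alpha_k$, choose a $k$-dimensional space $\mathcal E$ of finite vectors on which $q-\alpha\|\cdot\|^2$ is negative definite. If $\kappa=0$, the claim follows from (10).

If $\kappa=1$, then (1) provides finite vectors $z_m$ with $\tau\cdot z_m=1$ and $\|z_m\|_{\mathcal H}\to0$. Pull back the form $q(z,z)-\alpha\|z\|^2-(\tau\cdot z)^2$ to $\mathcal E\times\mathbb R$ by
$$(a,s)\mapsto z=a+(s-\tau\cdot a)z_m .$$
As $m\to\infty$ the result tends to $q(a,a)-\alpha\|a\|^2-s^2$, which is negative definite. Fix a large $m$. The image is then a space of finite vectors of dimension $k+1$, and by (10) the operator $A_n-\alpha I$ is negative definite on it for large $n$. This proves the claim. Taking $\mathcal E=\{0\}$ and $\alpha$ arbitrary shows also that $m_{1,n}\to-\infty$.

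*Step 3: the rank one term.* Suppose that $\|a_n\|+\|A_na_n\|$ is bounded, and put $s_n=\langle\gamma_n,a_n\rangle$. We claim that $s_n\to0$ if $\kappa=1$. Indeed,
$$S_na_n=A_na_n+s_n\gamma_n,\qquad\langle S_na_n,a_n\rangle=s_n^2+O(1).$$
Test the first equation against $z_m$, and apply the Cauchy–Schwarz inequality for the positive operator $S_n+CI$. With (10) this gives, for fixed $m$ and $n\to\infty$,
$$|s_n|(1+o(1))\le C(1+|s_n|)(\|z_m\|_{\mathcal H}+o(1)).$$
The constant does not depend on $m$, so the claim follows.

For both values of $\kappa$ we thus have
$$\langle S_na_n,a_n\rangle=\langle A_na_n,a_n\rangle+o(1). \tag{13}$$
By (11), $T^{-1/2}a_n$ is bounded. So is $\langle\beta,a_n\rangle$, by the claim if $\kappa=1$ and by Lemma 5 if $\kappa=0$. Since the sequence $a_n$ was arbitrary, (9) follows.

*Step 4: identification.* By (11) and rank one interlacing, $m_{1+\kappa,n}\ge-C$. With Step 2, each sequence $m_{k+\kappa,n}$ is bounded. By Steps 1 and 3 and a diagonal extraction, every subsequence has a further subsequence along which the $u_{k+\kappa,n}$ converge in norm to orthonormal vectors $\chi_k$. By (12) and (13),
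$$q(\chi_k,\chi_k)\le\liminf m_{k+\kappa,n}\le\limsup m_{k+\kappa,n}\le\alpha_k .$$
Induction on $k$ with the variational principle shows that equality holds throughout, and that $\chi_k$ is an eigenvector for $\alpha_k$. The $\chi_k$ exhaust the spectrum with its multiplicities, so they form a basis of $H$.

If $\kappa=1$, any weak limit of $u_{1,n}$ along this subsequence is orthogonal to all the $\chi_k$. It is therefore zero. ∎

**Proof of Theorem 1.** Take $G_n=0$, $\zeta_n=0$ and $\eta_n=0$ in Proposition 2. ∎

### 5.3 Proof of the empirical results

We first put $Z_n=(\Gamma_{K,n}-\Gamma_K)/w$ in the form (8). The direction of $\beta$ has to be separated, since the local second moment may be much larger than $t$ along it. Write
$$Y=\xi+t\theta\beta,\qquad\xi=(I+t\beta\otimes\beta)^{-1}Y,\qquad\theta=\langle\beta,\xi\rangle .$$
By (4) and Lemmas 1 and 4, $\Gamma_K\le CFt\,(I+t\beta\otimes\beta)$. It follows that
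$$\mathbb E[\omega_0\,\xi\otimes\xi]\le CFt\,I,\qquad\mathbb E[\omega_0\theta^2]\le CF,\qquad\|\xi\|\le\|Y\| .$$
In particular, for every $d\ge0$,
$$\mathbb E\big[\omega_0\|Q_dT^{1/2}\xi\|^2\big]\le CFt\Big(\sum_{i>d}\lambda_i+h^2\Big).$$

Let $\mathbb M_n$ denote the sample mean minus the expectation. Then (8) holds with
$$G_n=\frac1w\mathbb M_n[\omega_0\,T^{1/2}\xi\otimes T^{1/2}\xi],\qquad\zeta_n=\frac tw\mathbb M_n[\omega_0\theta\xi],\qquad\eta_n=\frac{t^2}w\mathbb M_n[\omega_0\theta^2].$$
For any $a$ we have $\|a\otimes a-Pa\otimes Pa\|_2^2\le2\|a\|^2\|Qa\|^2$. Hence (2), with $j=2$ and $m=4$, gives
$$\mathbb E\|G_n-P_dG_nP_d\|_2^2\le C\sigma_n^2\Big(\sum_{i>d}\lambda_i+h^2\Big),\quad\mathbb E\|\zeta_n\|^2\le C\sigma_n^2h^2,\quad\mathbb E\eta_n^2\le C\sigma_n^2t^2, \tag{14}$$
where $C$ does not depend on $d$.

**Proof of Theorem 2 (i).** By (14) with $d=0$, the triple $(G_n,\zeta_n,\eta_n)$ is $O_{\mathbb P}(\sigma_n)$. Apply Proposition 2 along almost surely convergent subsequences. This gives the convergence of $\hat m=(v-\hat\ell_{k+\kappa})/w$. Since $v/w\to\infty$, we have $\hat\ell_{k+\kappa}>0$ with probability tending to one. By (9), $\hat u=\hat u_{k+\kappa}$ satisfies $\mathcal N(\hat u)=O_{\mathbb P}(1)$.

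Let $\alpha_k$ be simple. Put $u=u_{k+\kappa}$, $r=\hat u-\langle\hat u,u\rangle u$ and $A=B-\beta\otimes\beta$. By Theorem 1, with probability tending to one, $\hat m$ is bounded and stays at a fixed distance from the spectrum of $A$ on $u^\perp$. The solution $z\in u^\perp$ of $(A-\hat m)z=r$ then satisfies $\mathcal N(z)\le C\|r\|$, by (9) applied to $A$. Since $(A-\hat m)\hat u=Z_n\hat u$,
$$\|r\|^2=\langle Z_n\hat u,z\rangle\le C(\|G_n\|_2+\|\zeta_n\|+|\eta_n|)\,\mathcal N(\hat u)\,\mathcal N(z).$$
Thus $\|r\|=O_{\mathbb P}(\sigma_n)$, and $\|r\|$ is the distance between the two projectors. ∎

**Proof of Theorem 2 (ii).** Fix indices $i,j,l,m$ and use (3) for the kernel $K^2$:
$$\mathbb E[\omega_1^*Y_iY_j]=w^*(\delta_{ij}+O(h)),$$
$$\mathbb E[\omega_0^2Y_iY_jY_lY_m]=\mathbb E\big[\omega_1^*\big(\delta_{ij}Y_lY_m+\delta_{il}Y_jY_m+\delta_{im}Y_jY_l+\tau_i(X)Y_jY_lY_m\big)\big].$$
By the first line, the cubic term contributes $O(hw^*)$. The product of two entries of $\Gamma_K$ is $O(F^2t^2)=o(w^*)$. Therefore
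$$\operatorname{Cov}\big((Z_n)_{ij},(Z_n)_{lm}\big)\to\sigma^2(\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}),$$
which is the covariance of $-\sigma(W+gI)$.

By (2), the fourth moments of the $n$ summands of an entry add up to at most
$$CFt^4/(n^3w^4)\le C\sigma_n^6t^2\to0 .$$
Lyapunov's theorem thus applies to every finite block of $Z_n$. Since $P_d\beta$ is bounded, the terms in $\zeta_n$ and $\eta_n$ are negligible in such a block. With the tail estimate in (14) we obtain
$$(G_n,\zeta_n,\eta_n)\longrightarrow\big(-\sigma\Lambda^{1/2}(W+gI)\Lambda^{1/2},0,0\big)$$
in distribution in $\mathcal L_2\times H\times\mathbb R$.

By Skorokhod's representation we may suppose that this convergence is almost sure. Proposition 2 then applies with $q=q_0+\sigma W+\sigma g\langle\cdot,\cdot\rangle$, whose eigenvalues are simple by Proposition 1. ∎

For part (iii) we show that the sample cannot distinguish between many fixed directions. Let $\mathbb E_1$ and $\operatorname{Var}_1$ refer to the probability obtained by weighting $\mu$ with $D$.

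**Lemma 6.** *If $f$ is 1-Lipschitz on the ball, then $\operatorname{Var}_1f\le Ct$. For fixed $i$ and small $h$,*
$$\mathbb E[1_{D>0}Y_i^2f^2]\le CFt\,(t+\mathbb E_1f^2).$$

*Proof.* Since $b_X^{(m)}+I/D\ge I/(2D)$, Lemmas 3 and 1 give $\operatorname{Var}_1f\le2\mathbb E_1D\le Ct$. For small $h$ we have $|Y_i\tau_i(X)|\le1$ on the ball. Two applications of (3) give
$$\mathbb E[1_{D>0}Y_i^2f^2]=\mathbb E\big[D\big((1+Y_i\tau_i(X))f^2+2Y_if\partial_if\big)\big]\le3\mathbb E[Df^2]+\mathbb E[DY_i^2]\le3\mathbb E[Df^2]+\mathbb ED^2 .$$
Lemma 1 concludes. ∎

**Proof of Theorem 2 (iii).** Fix $d\geq2$. Constants may now depend on $d$. The map $J(y)=\sum_{i\le d}\tau_i(x_0+y)e_i$ is Lipschitz on the ball, and $\bar J=\mathbb E_1J\to P\tau$.

Let $O$ be an orthogonal map which is the identity on $QH$. Let $M$ and $M^O$ be the restrictions to the ball of the laws of $Y$ and $O^{-1}Y$. Then
$$\frac{dM^O}{dM}(y)=\exp\int_0^1\langle J(y+s(Oy-y)),Oy-y\rangle\,ds=1+\langle\bar J,Oy-y\rangle+R(y),$$
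where $|R(y)|\le C\|Py\|(\|Py\|+\|J(y)-\bar J\|)$ uniformly in $O$. For $j\le d$, (3) gives $\mathbb E_1Y_j^2\le Ct$. Lemma 6, applied to the coordinates of $Py$ and of $J-\bar J$, yields
$$\int R^2\,dM\le CFt^2. \tag{15}$$
We remove the linear term in one of two ways.

*Case 1: $\sum\tau_i^2=\infty$.* Let $\mathcal E=PH\cap\bar J^\perp$. If $O$ is the identity on $\mathcal E^\perp$, the linear term vanishes, and
$$\int(dM^O/dM-1)^2\,dM\le CFt^2 .$$

*Case 2: $\sum\tau_i^2<\infty$.* Let $\mathcal E=PH$. We use the fact that $\Gamma_{K,n}$ does not change when an observation $Y$ is replaced by $-Y$. Its law thus depends only on $M_s=(M+\check M)/2$, where $\check M$ is the image of $M$ under $y\mapsto-y$.

In this case $\sum x_i^2/\lambda_i^2<\infty$. By (7), the odd function
$$\Delta(y)=-\sum_i\big[\phi_i(x_i+y_i)-\phi_i(x_i-y_i)\big]-V(x_0+y)+V(x_0-y)$$
is finite and $C$-Lipschitz on the ball. The partial sums of the series are the finite-dimensional log-likelihood ratios of the two product laws, and they converge everywhere. Hence $dM/d\check M=e^\Delta$.

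Averaging over $y\mapsto-y$ gives $\mathbb E_1\Delta=\mathbb E_1[\Delta\tanh(\Delta/2)]$. Since $|\Delta|\le Ch$, we get $(\mathbb E_1\Delta)^2\le Ch^2\mathbb E_1\Delta^2$. Thus $\mathbb E_1\Delta^2\le2\operatorname{Var}_1\Delta\le Ct$, and Lemma 6 gives
$$\int\|Py\|^2\Delta^2\,dM_s=\int\|Py\|^2\Delta^2\,dM\le CFt^2. \tag{16}$$
With $\pi=e^\Delta/(1+e^\Delta)$, the symmetrization $M_s^O$ of $M^O$ satisfies
$$\frac{dM_s^O}{dM_s}(y)-1=\langle\bar J,Oy-y\rangle\tanh(\Delta(y)/2)+\pi(y)R(y)+(1-\pi(y))R(-y).$$
By convexity, the squared $L^2(M_s)$ norm of the sum of the last two terms is at most $\int R^2dM$. So (15) and (16) give
$$\int(dM_s^O/dM_s-1)^2\,dM_s\le CFt^2 .$$

*End of the proof.* In both cases, complete the two measures by an atom of mass $1-F$, which stands for the observations outside the ball. The squared Hellinger distance is at most the $\chi^2$ divergence, and it is subadditive over products. The laws of $\Gamma_{K,n}$ and $O^{-1}\Gamma_{K,n}O$ are therefore within
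$$C(nFt^2)^{1/2}\to0$$
in total variation, uniformly over the orthogonal maps $O$ of $\mathcal E$.

It follows that $\mathbb E\langle\hat u_k,a\rangle^2$ is the same, up to $o(1)$, for all unit vectors $a\in\mathcal E$. Its sum over an orthonormal basis of $\mathcal E$ is at most 1, and $\dim\mathcal E\ge d-1$. Hence, for $i\le d$,
$$\limsup_n\mathbb E\langle\hat u_k,e_i\rangle^2\le\frac2{d-1}+2\limsup_n\operatorname{dist}(e_i,\mathcal E)^2 .$$
The distance is zero in Case 2. In Case 1, for large $d$, it tends to $|\tau_i|/\|P_d\tau\|$. Letting $d\to\infty$ proves the assertion for $a=e_i$. It extends to every $a\in H$ because $\|\hat u_k\|\le1$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorems 1 and 2 (i). If the condition fails, then $\sigma_n$ has a limit in $(0,\infty]$ along a subsequence. A finite limit excludes consistency by Theorem 2 (ii) and Proposition 1. An infinite limit excludes it by Theorem 2 (iii). ∎

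**Proof of Proposition 1.** The form $\tilde q=q+\sigma W$ is admissible because $\Lambda^{1/2}W\Lambda^{1/2}$ is compact. Let $\tilde q_d$ be its restriction to $Q_d\mathcal H$. Choose an orthonormal eigenbasis of $\tilde q_d$ which is measurable with respect to $(W_{ij})_{i,j>d}$. For $z$ in this basis, $\tilde q(e_d,z)$ is conditionally Gaussian with variance $\sigma^2$. Almost surely none of these countably many numbers vanishes.

Suppose that an eigenvalue $\alpha$ of $\tilde q_{d-1}$ has an eigenspace $\mathcal E$ of dimension at least two. Then $\mathcal E$ contains a nonzero vector orthogonal to $e_d$, so $\alpha$ is an eigenvalue of $\tilde q_d$. Let $z$ be a corresponding vector of the chosen basis. For every $u\in\mathcal E$,
$$0=\tilde q(u,z)-\alpha\langle u,z\rangle=\langle u,e_d\rangle\,\tilde q(e_d,z).$$
Hence $\mathcal E\perp e_d$, and $\mathcal E$ lies in an eigenspace of $\tilde q_d$. By induction, a multiple eigenspace of $\tilde q$ would be orthogonal to every $e_d$, which is impossible.

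Finally, let $\psi$ be a fixed unit vector. It can be an eigenvector only if $\psi\in\mathcal H$. In that case choose $z\in\mathcal H$ with $\|z\|=1$ and $z\perp\psi$. The variable $\tilde q(\psi,z)$ is Gaussian with variance $\sigma^2$, so it is almost surely nonzero. ∎
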